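# A Parity Obstruction to Galerkin Approximation of Monotone Hammerstein Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ and $K$ be bounded monotone maps with the range condition on a separable, infinite-dimensional real Hilbert space. We ask whether the Galerkin method of Brézis and Browder for $u+KFu=f$ can be made to converge, without angle-boundedness, by adapting the subspaces to $F$ and $K$. For linear $F,K$ with $I+KF$ invertible, a choice that works for all $f$ exists unless both symmetric parts are compact and $\dim\ker(I+K^\circ F^\circ)$ is odd, where $^\circ$ denotes the skew part. In that case every choice fails for a residual set of $f$. For nonlinear maps we construct subspaces that work wherever the equation is well posed, provided that $F-B^*B$ is monotone for some noncompact bounded linear $B$, or that $K$ is continuous and has this property. We deduce a characterization of the linear monotone $K$ that admit such subspaces for every $F$. A smooth nonlinear example shows that every choice may fail for some $f$ even though no linearization is obstructed.

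## 1. Introduction

Throughout, $H$ is a separable, infinite-dimensional real Hilbert space. A map $A:H\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$, and *bounded* if it is bounded on bounded sets. It satisfies the *range condition* if $R(I+sA)=H$ for all $s>0$, as every continuous monotone map does. For bounded linear $A$ we write $A^\circ=(A-A^*)/2$, and we call $A$ *skew* if $A=A^\circ$.

Integral equations of Hammerstein type have the operator form
$$u+KFu=f.\tag{1.1}$$
By a *scheme* we mean a sequence of finite-dimensional subspaces $X_n\subset H$ whose orthogonal projections $P_n$ tend strongly to $I$. It is *nested* if $X_n\subset X_{n+1}$. The Galerkin method of Brézis and Browder [1] discretizes each factor:
$$u_n+P_nKP_nFu_n=P_nf,\qquad u_n\in X_n.\tag{1.2}$$
The scheme *converges at $f$* if (1.1) has exactly one solution, (1.2) is solvable for large $n$, and every choice of solutions of (1.2) tends in norm to the solution of (1.1).

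The convergence theorem of [1] requires one of the two monotone maps to be angle-bounded. For a linear map this means that the symmetric part dominates the skew part. Chidume and Djitte [2] dispensed with this assumption by using a coupled iteration, which converges strongly for bounded monotone maps with the range condition whenever a solution exists (see [3] for later work in Banach spaces). They regard their theorem as an improvement on the Galerkin method. That comparison, however, is between two sets of sufficient conditions. It leaves the following question.

*Is some well-posed equation covered by the iteration out of reach of every Galerkin scheme? If so, which ones?*

The closest results we know concern a single invertible linear operator $A$ and its compressions $P_nAP_n$. There, all schemes converge exactly when $A$ is coercive plus compact, and *some* scheme always converges; see [4, Chapter II], [5, Theorem 2.3] and [6]. These results do not apply to (1.2), which has a projection between the factors.

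We show that the answer for (1.2) is different. For linear monotone $F,K$ there is exactly one obstruction, a mod 2 index (Theorem 3.2). It can occur even when $I+KF$ is orthogonal (Example 3.3). For nonlinear maps, a weak noncompactness condition yields a scheme that converges wherever the equation is well posed (Theorem 3.1). Together these results identify the linear monotone $K$ that admit such a scheme for every $F$ (Corollary 3.4). Finally, nonlinear equations have a further obstruction that no single linearization detects (Theorem 3.5).

## 2. Preliminaries

Put $E=H\times H$ and $E_n=X_n\times X_n$, and let $\Pi_n$ be the orthogonal projection onto $E_n$. The components of $w\in E$ are $w^1,w^2$. As in [2], set
$$T(u,v)=(Fu-v,\;Kv+u),\qquad g=(0,f).$$
Then (1.1) is equivalent to $Tw=g$ with $w=(u,Fu)$. Likewise, (1.2) is equivalent to
$$\Pi_n(Tw-g)=0,\qquad w\in E_n,\tag{2.1}$$
with $w=(u_n,P_nFu_n)$.

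We call (1.1) *well posed at $f$* if $R(T)$ is a neighborhood of $g$ and there is $w_*=(u_*,v_*)$ such that $Tw_m\to g$ implies $w_m\to w_*$. Then $w_*$ is the only solution of $Tw=g$. If $K$ is linear, the equation $T(u,v)=(h,f)$ means that $v=Fu-h$ and $u+KFu=f+Kh$. So (1.1) is well posed at every $f$ when $K$ is bounded linear, $F$ is continuous and $I+KF$ is a homeomorphism of $H$.

**Lemma 2.1** (see [2, Lemma 2.3] and [7]). *If $F,K$ are bounded, monotone and satisfy the range condition, so does $T$. In particular, $T$ is maximal monotone and norm-to-weak continuous.*

**Lemma 2.2** (Hartman and Stampacchia [8]). *If $C$ is a nonempty compact convex subset of a Euclidean space and $G$ is a continuous map from $C$ into that space, some $w\in C$ satisfies $\langle Gw,z-w\rangle\ge0$ for all $z\in C$.*

**Lemma 2.3** (Atiyah and Singer [9]; see also [10, Section 3]). *The parity of $\dim\ker S$ is constant along norm-continuous paths of skew Fredholm operators $S$ on a real Hilbert space.*

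Under the assumptions of Lemma 2.1, call $w_n\in E_n$ an *approximate sequence* if it is bounded and $\Pi_n(Tw_n-g)\to0$. Here $n$ may run through any infinite set. Since $T$ is bounded, such a sequence satisfies
$$\langle Tw_n-g,z_n-w_n\rangle\to0\quad\text{whenever $z_n$ is bounded and }\operatorname{dist}(z_n,E_n)\to0.\tag{2.2}$$

**Lemma 2.4.** *Let $F,K$ be as in Lemma 2.1, let $Tw_*=g$, and fix a scheme and $i\in\{1,2\}$. Suppose that $w_n^i\to w_*^i$ for every approximate sequence. Then (2.1) is solvable for large $n$, and $w_n^i\to w_*^i$ for every choice of solutions $w_n$.*

*Proof.* Put $j=3-i$. The $i$th component of (2.1) reads $v=P_nFu$ if $i=1$, and $u=P_n(f-Kv)$ if $i=2$. So there is $R>\|w_*\|+1$, independent of $n$, such that this component and $\|w^i-w_*^i\|\le1$ together force $\|w^j\|<R$. Let
$$C_n=\{w\in E_n:\ \|w^i-w_*^i\|\le1,\ \|w^j\|\le R\}.$$
For large $n$, this set contains $\Pi_nw_*-d/2$ for every unit vector $d\in E_n$. Let $w_n\in C_n$ be given by Lemma 2.2 for $G=\Pi_n(T-g)$. By monotonicity,
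$$\tfrac12\langle Tw_n-g,d\rangle\le\langle Tw_n-g,\Pi_nw_*-w_n\rangle\le\langle Tw_n-g,\Pi_nw_*-w_*\rangle\to0.$$
Thus $w_n$ is an approximate sequence, and $w_n^i\to w_*^i$. For large $n$ the first constraint is therefore inactive, so the $i$th component of (2.1) holds. Then the second constraint is inactive too, and $w_n$ solves (2.1).

The solution set of (2.1) is convex, because $G$ is continuous and monotone on $E_n$. Suppose that for some $\varepsilon\in(0,1)$ and infinitely many $n$ it contains a point with $\|w^i-w_*^i\|\ge\varepsilon$. For large such $n$ it then contains a point with $\|w^i-w_*^i\|=\varepsilon$. These points lie in $C_n$ and form an approximate sequence, a contradiction. ∎

The next lemma adapts the usual proof that essential numerical ranges are convex.

**Lemma 2.5.** *Let $F,K$ be bounded linear operators with compact symmetric parts, and suppose that no nontrivial linear combination of them is compact. Then there is $r>0$ with the following property. For every skew operator $W$ on a Euclidean space $Y$ with $\|W\|\le r$, there are linear isometries $V_m:Y\to H$ such that*
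$$V_my\rightharpoonup0\quad(y\in Y),\qquad V_m^*FV_m\to W,\qquad V_m^*KV_m\to0.$$

*Proof.* Let $\Gamma\subset\mathbb R^2$ consist of the limits of $(\langle Fa_m,b_m\rangle,\langle Ka_m,b_m\rangle)$, where $(a_m,b_m)$ is an orthonormal pair and $a_m,b_m\rightharpoonup0$. Given finitely many such sequences of pairs, we can *separate* them. That is, by passing to subsequences one after another, we make vectors from different pairs asymptotically orthogonal for the bilinear forms of $I$, $F$ and $K$.

Clearly $\Gamma=-\Gamma$. It is also convex: separate two sequences, combine them with coefficients $\sqrt\theta$ and $\sqrt{1-\theta}$, and orthonormalize.

Let $A=\lambda F+\mu K$ with $(\lambda,\mu)\ne0$. There are unit vectors $a_m\rightharpoonup0$ with $\|Aa_m\|\to s>0$, and $\langle Aa_m,a_m\rangle\to0$. Orthonormalizing $(a_m,Aa_m)$ gives a point $(\alpha,\beta)\in\Gamma$ with $\lambda\alpha+\mu\beta=s$. Hence $\Gamma$ spans $\mathbb R^2$, and so contains a closed disc of some radius $r>0$ about $0$.

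Now $Y$ is the orthogonal sum of $\ker W$ and planes with orthonormal bases $y,y'$ such that $Wy=\omega y'$, $Wy'=-\omega y$ and $|\omega|\le r$. Send each such basis to a sequence of pairs realizing $(\omega,0)$. Send the vectors of an orthonormal basis of $\ker W$ to weakly null unit sequences. Separate and orthonormalize. The required limits hold because the symmetric parts are compact. ∎

## 3. Main Results

We say that a monotone map $A$ *has a noncompact modulus* if there is a noncompact bounded linear operator $B$ on $H$ such that, for every $x$ and every bounded sequence $x_n$,
$$\langle Ax_n-Ax,x_n-x\rangle\to0\quad\Longrightarrow\quad B(x_n-x)\to0.$$
It suffices that $A-B^*B$ be monotone. In particular, a bounded linear monotone $A$ has a noncompact modulus if $A+A^*$ is not compact.

**Theorem 3.1.** *Let $F,K:H\to H$ be bounded, monotone and satisfy the range condition. Assume that either*

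*(a) $F$ has a noncompact modulus, or*

*(b) $K$ is continuous and has a noncompact modulus.*

*Then there is a nested scheme that converges at every $f$ at which (1.1) is well posed.*

*Proof.* Put $i=1$ in case (a) and $i=2$ in case (b). For some $c>0$, the spectral projection $Q$ of $B^*B$ for $[c^2,\infty)$ has infinite rank, and $c\|Qx\|\le\|Bx\|$. The quantity $\langle Tw-Tw',w-w'\rangle$ is the sum of the corresponding nonnegative quantities for $F$ and $K$. Hence, for bounded $w_n$,
$$\langle Tw_n-Tw,w_n-w\rangle\to0\quad\Longrightarrow\quad Q(w_n^i-w^i)\to0.\tag{3.1}$$

*Step 1. Construction of the scheme.* Let $\{h_n\}$ be dense in $H$ and $X_0=\{0\}$. Given $X_{n-1}$, put $Y_0=X_{n-1}+\mathbb Rh_n$.

For $0\le k<n$, choose a finite $1/n$-net $\mathcal N_k$ of the ball of radius $n$ in $Y_k\times Y_k$. For each $p\in\mathcal N_k\cap R(T)$ choose $z_p$ with $Tz_p=p$. Let $Y_{k+1}$ be spanned by $Y_k$ and the components of these $z_p$. All these objects depend on $n$.

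Let $\Theta$ be the operator on $Y_n$ that equals $0$ on $Y_0$ and $k/n$ on $Y_k\ominus Y_{k-1}$. Choose a linear isometry $V:Y_n\to R(Q)\cap Y_n^\perp$, and set
$$X_n=(I+V\Theta)Y_n.$$
Since $X_n\supset Y_0$, this is a nested scheme. For $x=y+V\Theta y$ we have $\|\Theta y\|^2=\langle Qx,V\Theta y\rangle$, so $\|\Theta y\|\le\|Qx\|$. Therefore, for $1\le k\le n$,
$$\operatorname{dist}(y,X_n)\le\frac kn\|y\|\quad(y\in Y_k),\qquad \operatorname{dist}(x,Y_k)\le\frac{2n}k\|Qx\|\quad(x\in X_n).\tag{3.2}$$

*Step 2. Approximate sequences.* Let (1.1) be well posed at $f$, let $w_n$ be an approximate sequence, and put $x_n=w_n^i-P_nw_*^i$. By (2.2) with $z_n=w_*$ and (3.1), $Qx_n\to0$. Set $k_n=\lceil n\|Qx_n\|^{1/2}\rceil+1$. Then $k_n/n\to0$, and (3.2) gives $\operatorname{dist}(x_n,Y_{k_n})\to0$.

Suppose that $\|x_n\|\ge2\varepsilon>0$ along a subsequence. Choose $\eta>0$ such that every $p$ with $\|p-g\|\le2\eta$ lies in $R(T)$ and has all its preimages within $\varepsilon$ of $w_*$. Let $d_n\in E$ have $i$th component $x_n/\|x_n\|$ and other component $0$.

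The points $g+\eta d_n$ are bounded, and their distances to $Y_{k_n}\times Y_{k_n}$ tend to zero. So there are $p_n\in\mathcal N_{k_n}$ with $p_n-g-\eta d_n\to0$. For large $n$, the point $z_n=z_{p_n}$ is defined and $\|z_n-w_*\|\le\varepsilon$. Its components lie in $Y_{k_n+1}$, so $\operatorname{dist}(z_n,E_n)\to0$ by (3.2). Monotonicity gives
$$\langle Tw_n-g,z_n-w_n\rangle\le\langle p_n-g,z_n-w_n\rangle\le\eta(\varepsilon-\|x_n\|)+o(1)\le-\eta\varepsilon+o(1).$$
This contradicts (2.2). Hence $w_n^i\to w_*^i$.

*Step 3. Conclusion.* Lemma 2.4 now proves case (a). In case (b) it gives solvability and $v_n\to v_*$ for all solutions $(u_n,v_n)$ of (2.1). Then $u_n=P_n(f-Kv_n)\to u_*$. ∎

Now let $F,K$ be bounded, linear and monotone, with $I+KF$ invertible. Call the pair $(F,K)$ *odd* if
$$F+F^*\text{ and }K+K^*\text{ are compact},\qquad \dim\ker(I+K^\circ F^\circ)\text{ is odd}.$$
The first condition makes $I+K^\circ F^\circ$ a Fredholm operator, so the dimension is finite.

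**Theorem 3.2.** *Let $F,K$ be bounded linear monotone operators on $H$, with $I+KF$ invertible.*

*(i) If $(F,K)$ is not odd, some nested scheme converges at every $f$.*

*(ii) If $(F,K)$ is odd, then for every scheme there is a residual set of $f$ for which no bounded sequence solves (1.2) for all large $n$.*

*Proof.* If either symmetric part is noncompact, Theorem 3.1 applies. So assume that both are compact. Then $T$ is invertible, $T-T^\circ$ is compact, and
$$\ker T^\circ=\{(u,F^\circ u):u\in\ker(I+K^\circ F^\circ)\}.$$

*Step 1. Proof of (ii).* Put $N=\ker T^\circ$. For large $n$, the projection $\Pi_n$ is injective on $N$. Since $\dim E_n$ is even, the space
$$E_n\cap N^\perp=E_n\ominus\Pi_nN$$
has odd dimension. The compression of $T^\circ$ to this space is skew, so it annihilates a unit vector $d_n=(a_n,b_n)$. Thus $\Pi_nT^\circ d_n\in\Pi_nN$. For $y\in N$,
$$\langle T^\circ d_n,\Pi_ny\rangle=-\langle d_n,T^\circ\Pi_ny\rangle\to0.$$
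As $N$ is finite-dimensional, $\Pi_nT^\circ d_n\to0$. Every weak cluster point of $d_n$ therefore lies in both $N$ and $N^\perp$, so $d_n\rightharpoonup0$. Since $T^*+T^\circ$ is compact,
$$\sigma_n:=\|\Pi_nT^*d_n\|+1/n\to0.$$
The second component gives $P_nK^*b_n-a_n\to0$, whence $\liminf\|b_n\|>0$. If $w_n=(u_n,P_nFu_n)$ solves (2.1), then
$$|\langle f,b_n\rangle|=|\langle Tw_n,d_n\rangle|\le\sigma_n(1+\|F\|)\|u_n\|.$$
But $\|b_n/\sigma_n\|\to\infty$. By the Banach–Steinhaus theorem, $\langle f,b_n/\sigma_n\rangle$ is unbounded for a residual set of $f$. This proves (ii).

From now on, let $\dim\ker T^\circ$ be even, and fix $c>0$ with $\|Tw\|\ge3c\|w\|$. Write $\Pi_X$ for the orthogonal projection onto $X\times X$. It suffices to prove the following.

*Claim.* There is $\kappa>0$ such that every finite-dimensional $Y\subset H$ lies in a finite-dimensional $X$ with $\|\Pi_XTw\|\ge\kappa\|w\|$ on $X\times X$.

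Indeed, repeated use of the claim gives a nested scheme for which (2.1) is uniquely solvable and $\kappa\|w_n-\Pi_nw_*\|\le\|T\|\,\|w_*-\Pi_nw_*\|$.

*Step 2. The claim when a nontrivial combination of $F$ and $K$ is compact.* In this case there are a skew $A$ and reals $\alpha,\beta$ such that $F-\alpha A$ and $K-\beta A$ are compact. Approximate these two operators by finite-rank operators $F_1,K_1$. By the spectral theorem, approximate $A$ by a skew $A'$ that is annihilated by a nonzero polynomial.

The smallest $A'$-invariant subspace $X$ containing $Y$, $R(F_1)$ and $R(K_1)$ is finite-dimensional. If the approximations are close enough, $T$ is within $c$ of an operator that leaves $X\times X$ invariant. The claim follows with $\kappa=c$.

In the remaining steps, Lemma 2.5 applies. With its constant $r$, put
$$\eta=\min\{c/2,1/4\},\qquad L=2(1+\|F\|),\qquad \gamma=\min\Big\{\frac{\eta}{4(1+L^2)^2},\frac{cr}{L^2}\Big\}.$$
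None of these constants depends on $Y$.

*Step 3. An invertible skew model.* Let $Z$ be the orthogonal projection onto $Y^\perp$, and put
$$T_s(u,v)=T(u,v)+sc(-Zv,Zu),\qquad0\le s\le1.$$
Each $T_s$ is invertible, $\|T_sw\|\ge2c\|w\|$, and $T_s-T_s^\circ$ is compact. By Lemma 2.3, $\dim\ker T_1^\circ$ is even.

The spectral subspace of $|T_1^\circ|$ for $[0,c]$ is finite-dimensional, since an infinite orthonormal sequence in it would violate the lower bound for $T_1$. Its dimension is even, because the nonzero eigenvalues of a real skew operator occur in pairs. On this subspace, replace $T_1^\circ$ by $c$ times a skew orthogonal operator. We obtain an invertible skew $S$ with
$$\|Sw\|\ge c\|w\|,\qquad T_1-S\text{ compact}.$$

*Step 4. Removal of the small singular values.* Take any scheme with $X_n\supset Y$, and put $M_n=\Pi_nS\Pi_n$. Let $N_n\subset E_n$ be the spectral subspace of $|M_n|$ on $E_n$ for $[0,\eta]$, with orthogonal projection $Q_n$. Since $M_n^kS^{-k}w\to w$,
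$$\limsup_n\|Q_nw\|\le(\eta/c)^k\|w\|\qquad\text{for every }k.$$
Thus $Q_n\to0$ strongly, and $\|(T_1-S)Q_n\|\to0$.

For large $n$ and $w=(a,b)\in N_n$, it follows that $\|\Pi_nT_1w\|\le2\eta\|w\|$. The first component of $\Pi_nT_1w$ is $P_nFa-(I+cZ)b$. Hence $\|b\|\le\|F\|\|a\|+\|w\|/2$, and so $\|w\|\le L\|a\|$. Let $G_n:X_n\to N_n$ invert the map $(a,b)\mapsto a$ on its range and vanish on the orthogonal complement of that range. Then
$$\|G_n\|\le L,\qquad\|G_nP_nx\|\le L^2\|Q_n(x,0)\|\to0\quad(x\in H).\tag{3.3}$$

The dimension of $N_n$ is even, because $\dim E_n$ is even and $M_n$ is skew and invertible on $E_n\ominus N_n$. So on $N_n$ we can write $M_n=J_n|M_n|$, with $J_n$ skew and orthogonal. Put
$$W_n=\gamma G_n^*J_nG_nP_n,\qquad\widehat W_n(a,b)=(W_na,0).$$
Then $W_n$ is skew, $\|W_n\|\le\gamma L^2\le cr$, and $Q_n\widehat W_n=\gamma J_n$ on $N_n$. By (3.3), $W_n\to0$ strongly. Since $W_n$ is skew and $Y$ is finite-dimensional,
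$$\|W_n-ZW_nZ\|\to0.\tag{3.4}$$

Write a unit vector $w\in E_n$ as $w'+w''$, with $w'\in N_n$ and $w''\perp N_n$. Let $s=\|(M_n+\widehat W_n)w\|$. Projecting onto the two summands gives
$$s\ge\eta\|w''\|-\gamma L^2,\qquad s\ge\gamma\|w'\|-\gamma L^2\|w''\|.$$
Hence $1\le s/\gamma+(1+L^2)(s+\gamma L^2)/\eta$. If $s\le\gamma/2$, the right side is at most $3/4$. Therefore
$$\|(M_n+\widehat W_n)w\|\ge\tfrac\gamma2\|w\|\qquad(w\in E_n).\tag{3.5}$$

Put $A_n=\Pi_nT_1\Pi_n+\widehat W_n$, so that $\|A_n\|\le C:=\|T\|+c+cr$. Suppose that, along a subsequence, unit vectors $w_n\in E_n$ satisfy $w_n\rightharpoonup w$ and $\|A_nw_n\|\to s$. Since $A_n^*\to T_1^*$ strongly, $A_nw_n\rightharpoonup T_1w$. Thus $\|w\|\le s/(2c)$. Apply (3.5) to the weakly null sequence $w_n-\Pi_nw$. Compactness of $T_1-S$ gives
$$\frac\gamma2\Big(1-\frac s{2c}\Big)\le s+\frac{Cs}{2c}.$$
Consequently there is $\kappa_1>0$, independent of $Y$, such that $\|A_nw\|\ge\kappa_1\|w\|$ on $E_n$ for all large $n$. By (3.4), we can fix such an $n$ with $\|W_n-ZW_nZ\|\le\kappa_1/4$.

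*Step 5. Realization by a subspace.* Apply Lemma 2.5 to $W_n/c$ on $X_n$, and put $U_m=I+\sqrt c\,V_mZ:X_n\to H$. As $m\to\infty$, we have the following limits of operators on $X_n$:
$$U_m^*U_m\to I+cZ,\qquad U_m^*FU_m\to P_nF+ZW_nZ,\qquad U_m^*KU_m\to P_nK.$$
For large $m$, the map $U=U_m\times U_m$ therefore satisfies $\|U^*TU-A_n\|\le\kappa_1/2$. The space $X=U_mX_n$ contains $Y$. Moreover, $U^*=U^*\Pi_X$ and $\|U\|\le1+\sqrt c$. The claim follows with $\kappa=\kappa_1/\big(2(1+\sqrt c)^2\big)$. ∎

**Example 3.3.** On $\ell^2$, with its usual basis $\{e_k\}_{k\ge1}$, define skew operators by
$$Je_{2k-1}=e_{2k},\quad Je_{2k}=-e_{2k-1};\qquad J'e_1=0,\quad J'e_{2k}=e_{2k+1},\quad J'e_{2k+1}=-e_{2k}.$$
Let $P$ be the orthogonal projection onto $\mathbb Re_1$. Take $K=J$ and $F=J+J'+P$, that is,
$$Fu=(u_1-u_2,\ u_1-u_3,\ u_2-u_4,\ u_3-u_5,\dots).$$
Both maps are monotone, and $I+KF=J(J'+P)$ is orthogonal. However, $I+K^\circ F^\circ=JJ'$ has kernel $\mathbb Re_1$. Every scheme therefore fails for a residual set of $f$. The iteration of [2, Corollary 3.2], with $K-f$ in place of $K$, applies for every $f$.

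**Corollary 3.4.** *For a bounded linear monotone $K$, the following are equivalent.*

*(i) Either $K$ is compact or $K+K^*$ is not compact.*

*(ii) For every bounded monotone $F$ with the range condition, some nested scheme converges at every $f$ at which (1.1) is well posed.*

*(iii) For every bounded linear monotone $F$ with $I+KF$ invertible, some scheme converges at every $f$.*

*Proof.* Assume (i). If $K+K^*$ is not compact, Theorem 3.1 gives (ii). If $K$ is compact, take any nested scheme and an approximate sequence $w_n=(u_n,v_n)$. By (2.2) and monotonicity, each weak cluster point $w$ satisfies $\langle Tz-g,z-w\rangle\ge0$ for all $z$. Maximality gives $w=w_*$. Thus $u_n=P_n(f-Kv_n)+o(1)\to u_*$, and Lemma 2.4 gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Then $K^\circ$ is invertible on some infinite-dimensional spectral subspace $N$ of $|K^\circ|$. Let $A$ be a copy of $J'$ on $N$. Define a skew operator $S$ by $S=A-(K^\circ|_N)^{-1}$ on $N$ and $S=0$ on $N^\perp$. Then $I+K^\circ S$ is Fredholm of index zero, with one-dimensional kernel.

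Put $F=S+C$, where $C$ is compact, symmetric, positive and injective. The operator $I+KF$ is also Fredholm of index zero. If $u+KFu=0$, then
$$0=\langle u,Fu\rangle+\langle KFu,Fu\rangle\ge\langle Cu,u\rangle,$$
so $u=0$. Thus $I+KF$ is invertible and $(F,K)$ is odd. By Theorem 3.2, (iii) fails. ∎

For instance, the Hilbert transform on $L^2(\mathbb R)$ is skew and noncompact, so it fails these conditions.

**Theorem 3.5.** *There are a skew orthogonal $K$ and a monotone Lipschitz map $F$ of class $C^\infty$ on $H$ with the following properties.*

*(i) The map $I+KF$ is a bi-Lipschitz bijection of $H$.*

*(ii) For each $u$, the operator $I+KF'(u)$ is invertible and $(F'(u),K)$ is not odd.*

*(iii) For every scheme there is an $f$ for which no sequence solving (1.2) for all large $n$ converges to the solution of (1.1).*

*Proof.* Write $H=H_1\oplus H_2$, with both summands equal to $\ell^2$. In the notation of Example 3.3, put
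$$K=J\oplus J,\qquad R_t=I\oplus e^{\pi tJ'},\qquad S_t=K-R_tKR_t^*.$$
Each $S_t$ is skew and vanishes on $H_1$. Also $\|S_t\|\le2$, $\|\dot S_t\|\le2\pi$, and $I+KS_t=-KR_tKR_t^*$ is orthogonal. We have $S_0=0$. The operator $S_1$ equals $2J$ on the plane spanned by $e_1,e_2\in H_2$ and vanishes on its orthogonal complement. For linear $A$, write $T[A](u,v)=(Au-v,Kv+u)$.

*Step 1. Every scheme is unstable at some $S_t$.* For skew $A$, let $p_n(A)$ be the Pfaffian of the compression of $T[A]$ to $E_n$, oriented so that $p_n(0)=1$. Then $p_n(A)^2=\det(I+P_nKP_nA|_{X_n})$. Reducing to the plane on which $S_1$ acts, we get
$$p_n(sS_1)^2=(1-2s\mu_n)^2,\qquad\mu_n=\langle P_nKP_ne_1,e_2\rangle\to1.$$
Since $p_n(sS_1)$ is a polynomial in $s$ with value $1$ at $0$, it equals $1-2s\mu_n$. So $p_n(S_1)<0<p_n(S_0)$ for large $n$, and $p_n(S_{t_n})=0$ for some $t_n\in(0,1)$.

Take unit kernel vectors $d_n=(a_n,b_n)\in E_n$ of the corresponding compressions. Along a subsequence, $t_n\to t_*$. As $T[S_{t_*}]$ is invertible,
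$$\Pi_nT[S_{t_*}]d_n\to0,\qquad d_n\rightharpoonup0.\tag{3.6}$$

*Step 2. Construction of $F$.* For $\delta>0$ and $x\in H_1$, define
$$\tau(x)=\sum_{k\ge1}2^{-k}\sin^2(\delta kx_k),\qquad\rho(x)=\sum_{k\ge1}2^{-k}\sin^2(2\delta kx_k).$$
These are $C^\infty$ functions with values in $[0,1]$. Let $D=\operatorname{diag}(\delta^2k^22^{-k})$ on $H_1$ and $D=0$ on $H_2$, and put $q(x)=\langle Dx,x\rangle$. The operator $D$ is compact, and $\|D\|\le2\delta^2$. By the Cauchy–Schwarz inequality,
$$|\tau'(x)h|\le\sqrt{\rho(x)q(h)},\qquad|\rho'(x)h|\le4\sqrt{\rho(x)q(h)}.\tag{3.7}$$
If $t\in[0,1]$ has binary digits $t^{(k)}$, define $z(t)\in H_1$ by $z(t)_k=\pi t^{(k)}/(2\delta k)$. Then
$$|\tau(x)-t|\le q(x-z(t)),\qquad\rho(x)\le4q(x-z(t)).\tag{3.8}$$

Choose a smooth, concave, nondecreasing $\psi$ with $\psi(s)=s$ on $[0,1]$ and $\psi$ constant on $[2,\infty)$. For $y\in H_2$ put $\beta(y)=\psi(\|y\|)y/\|y\|$, with $\beta(0)=0$. Then $\|\beta(y)\|\le2$, the derivative $\beta'(y)$ is symmetric with $0\le\beta'(y)\le I$, and $\beta'(y)\le I/2$ for $\|y\|\ge4$.

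Put $\varepsilon=1/5$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,4]$, vanishes beyond some $\Lambda$, and satisfies $s|\chi'(s)|\le\varepsilon/(8\pi)$. Let $C=2\pi\Lambda+8\varepsilon$ and $M=1+C^2/\varepsilon$. For $x\in H_1$ and $y\in H_2$, define
$$F(x+y)=MDx+S_{\chi(\|y\|)\tau(x)}\,y+\varepsilon\big(y-(1-\rho(x))\beta(y)\big).$$

With $t=\chi(\|y\|)\tau(x)$, $h\in H_1$ and $k\in H_2$, we have
$$F'(x+y)(h+k)=S_tk+MDh+Bk+Nh,$$
where
$$Bk=\varepsilon\big(I-(1-\rho)\beta'\big)k+\tau\chi'\,\frac{\langle y,k\rangle}{\|y\|}\dot S_ty,\qquad Nh=\chi\,(\tau'h)\,\dot S_ty+\varepsilon(\rho'h)\beta.$$
The second term of $B$ has norm at most $\varepsilon/4$ and vanishes for $\|y\|\le4$. The first lies between $\varepsilon\rho I$ and $\varepsilon I$, and is at least $\varepsilon I/2$ for $\|y\|\ge4$. Together with (3.7), this gives
$$\|B\|\le\tfrac14,\qquad\langle Bk,k\rangle\ge\tfrac\varepsilon4\rho\|k\|^2,\qquad\|Nh\|\le C\sqrt{\rho\,q(h)}.$$
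Hence
$$\langle F'(x+y)(h+k),h+k\rangle\ge(M-C^2/\varepsilon)q(h)=q(h),\tag{3.9}$$
and $F$ is monotone.

Fix $\delta$ so small that $2M\delta^2+\sqrt2C\delta\le1/4$. Then $\|F'(u)-S_t\|\le1/2$. So $F$ is Lipschitz and $\|(I+KF'(u))^{-1}\|\le2$. By the Hadamard–Lévy theorem [11, §15], a $C^1$ map of $H$ whose derivatives have uniformly bounded inverses is a bijection with Lipschitz inverse. This proves (i). Also $\|F'(u)^\circ-S_t\|\le1/2$, so $I+KF'(u)^\circ$ is invertible. This proves (ii).

*Step 3. A necessary condition for convergence.* Fix a scheme, and restrict $n$ to the subsequence in (3.6). Put $S=S_{t_*}$, $z=z(t_*)$ and $L=S+MD$. Since $D$ is compact, $\sigma_n:=\|\Pi_nT[L]^*d_n\|\to0$. By (3.8), for $u=x+y$ with $\|y\|\le1$,
$$\|Fu-Lu\|\le(2\pi+4\varepsilon)q(x-z)\le8q(x-z).\tag{3.10}$$

For $y_*$ in the open unit ball of $H_2$, set
$$u_*=z+y_*,\qquad w_*=(u_*,Lu_*),\qquad f=(I+KL)u_*,\qquad \Delta_n=\operatorname{dist}(w_*,E_n).$$
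By (3.10), $Tw_*=g$. Suppose that solutions $u_n=x_n+y_n$ of (1.2) tend to $u_*$. Then $w_n=(u_n,P_nFu_n)\to w_*$. By (3.9) and (2.1),
$$q(x_n-z)\le\langle Tw_n-g,w_n-w_*\rangle\le\|Tw_n-g\|\Delta_n.$$
Moreover, $\langle f,b_n\rangle=\langle Tw_n,d_n\rangle=\langle w_n,\Pi_nT[L]^*d_n\rangle+\langle Fu_n-Lu_n,a_n\rangle$. Hence, for all large $n$,
$$\langle f,b_n\rangle\le\sigma_n\|w_n\|+8\|Tw_n-g\|\Delta_n\le\sqrt{\sigma_n}+\Delta_n/20.\tag{3.11}$$

*Step 4. Choice of $f$.* By (3.6), $P_nKb_n+a_n\to0$ and $P_nSa_n-b_n\to0$. Therefore
$$\tfrac12-o(1)\le\|b_n\|^2=\langle Sa_n,b_n\rangle+o(1).$$
Since $Sa_n\in H_2$ and $\|S\|\le2$, the $H_2$-component of $b_n$ has norm at least $1/5$ for large $n$. The operator $I+KL=I+KS$ is orthogonal on $H_2$. So there are unit vectors $\xi_n\in H_2$ with $\langle(I+KL)\xi_n,b_n\rangle\ge1/5$.

For fixed $y_*$, both $\langle f,b_n\rangle$ and $\Delta_n$ tend to zero. Replacing $y_*$ by $y_*+s\xi_n$, with $s>0$, increases the first by at least $s/5$ and the second by at most $3s$. Thus, for each $m$, the set of $y_*$ such that
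$$\langle f,b_n\rangle>\sqrt{\sigma_n}+\Delta_n/20\quad\text{for some }n\ge m$$
is open and dense in the open unit ball of $H_2$. By Baire's theorem, some $y_*$ lies in all these sets. For its $f$, (3.11) fails infinitely often. This proves (iii). ∎

**Remark 3.6.** Theorem 3.1 needs no angle-boundedness, and in case (a) no norm continuity. It does not contain the theorem of [1], since it assumes well-posedness and adapts the scheme to $F$ and $K$. Adaptation is necessary. If $(F,K)$ is odd, then $(F\oplus I,K\oplus I)$ on $H\oplus H$ satisfies Theorem 3.1, yet every scheme that respects the direct sum fails for some $f$. We make no claim about the cost of constructing the good subspaces.

**Remark 3.7.** Several ingredients come from other subjects. The parity in Theorem 3.2 is the mod 2 index of [9]. The pairings $J$ and $J'$ are those of Kitaev's chain [12], and the vectors $d_n$ in the proof of Theorem 3.2 play the role of its second unpaired end mode. The sign change of the Pfaffian is the finite-dimensional $\mathbb Z_2$ spectral flow of [10]. The function $\tau$ is a variant of Kupka's counterexample to the Morse–Sard theorem [13]. The slow tilt in Theorem 3.1 is in the spirit of Berg's gradual exchange technique [14].
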